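\documentclass[reprint,amsmath,amssymb,prl]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,bm,hyperref,microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\RR}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\thv}{\bm{\theta}}
\newcommand{\uv}{\bm{u}}
\newcommand{\yv}{\bm{y}}
\newcommand{\ev}{\bm{e}}
\newcommand{\wv}{\bm{w}}
\newcommand{\gv}{\bm{g}}
\newcommand{\pv}{\bm{p}}
\newcommand{\vv}{\bm{v}}
\newcommand{\xt}{\tilde{\bm{x}}}

\begin{document}

\title{Minimal dimension of exact coarse-grained states in neural-network training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An exact coarse-grained state predicts the training outputs of a neural network without tracking all of its parameters. Wang, Li, Duan and Wang recently found such a state for two-layer ReLU networks with fixed gates, together with a static lower bound on its dimension. We determine the minimal dimension in three theorems. For a two-layer network with an analytic activation, arbitrary distinct inputs and almost every target vector, a state of bounded dimension exists if and only if the activation is affine. Otherwise every parameter direction seen by the data must be retained. The latter conclusion also holds at every depth and width for almost every data set of two or more samples, with activations including GELU, SiLU and tanh. For two-layer ReLU networks, each neuron that crosses a gate nondegenerately costs its full dimension, up to a total correction independent of the width. On the three-sample task of Wang et al., the minimal dimension at width $m$ can rise from at most five to the full parameter count $3m$ in an arbitrarily short time. All lower bounds apply to arbitrary continuous states on arbitrarily small open sets of initializations.
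\end{abstract}

\maketitle

A network trained on $N$ samples produces only $N$ output curves, however many parameters it has. How many numbers must be recorded at initialization to predict these curves exactly? If the answer stays bounded as the network grows, training obeys an exact macroscopic law. If the answer is the number of parameters, every macroscopic description has to be approximate.

Most known reductions are limits or approximations. Examples are the neural tangent kernel~\cite{Jacot}, mean-field dynamics~\cite{Mei}, truncations of the neural tangent hierarchy~\cite{HuangYau}, and compression to polylogarithmic width~\cite{Compression}. Intrinsic flows of deep networks are exact, but their metric depends on the initialization~\cite{Marcotte}. Ger and Barak obtained an exact closure for low-rank linear recurrent networks and observed that learning exposes parameters that the current function hides~\cite{GerBarak}. Yang proved that a loss curve identifies the initial predictor, up to signs, in quadratic networks with Gaussian inputs and a nonresonant teacher~\cite{Yang}. Identifiability and Jacobian rank have been studied for tanh networks when the whole input--output function is observed~\cite{Fefferman,Vlacic,Grohs}. Geometric control theory has been used to find invariant manifolds of training~\cite{Zhao}.

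The closest work is that of Wang, Li, Duan and Wang~\cite{WLDW}. They close the dynamics of a width-$m$ ReLU network with scalar input using five moments per activation pattern, as long as no gate changes. Their coarse-graining theorem has two parts. The first assumes a closure of fixed dimension and proves its stability in the width. The second bounds the dimension below by the rank of the observation map. This bound is at most $N$ for the training outputs, and gives $2m$ of the $3m$ parameters when the whole function must be reconstructed. Smooth activations, deep networks and gate crossings are not decided there.

This letter replaces the static bound by the actual minimal dimension. We treat (i) \emph{two-layer networks}, where we classify the analytic activations that admit a closure of fixed dimension; (ii) \emph{deep networks}, where the standard smooth activations permit no compression beyond the input directions absent from the data; and (iii) \emph{gate crossings}, where three training outputs already force the dimension $3m$.

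\emph{Predictive states and the dynamical rank.---}
Fix distinct inputs $\bm x_1,\dots,\bm x_N\in\RR^d$ and a target vector $\yv\in\RR^N$. Put
\[
 \xt_j=(\bm x_j,1),\quad S=\operatorname{span}\{\xt_j\},\quad \rho=\dim S .
\]
A network $f_{\thv}$ with parameters in an open set $\Theta\subset\RR^P$ has outputs $u_j=h_j(\thv)=f_{\thv}(\bm x_j)$ and residual $\ev=\uv-\yv$. With a constant mobility $\mathbf M$, the gradient flow of $\frac12\|\ev\|^2$ is $\dot\thv=F(\thv)$, where
\begin{equation}
 F=\sum_{j=1}^N (y_j-h_j)X_j,\qquad X_j:=\mathbf M\nabla h_j .
 \label{eq:flow}
\end{equation}

Call $(U,T)$ \emph{admissible} if $U\subset\Theta$ is open and nonempty, $T>0$, and the trajectories from $U$ exist in $\Theta$ up to time $T$. A \emph{predictive state} is a continuous map $\Pi:U\to\RR^r$ such that $\Pi(\thv)=\Pi(\thv')$ implies
\begin{equation}
 \uv(t;\thv)=\uv(t;\thv')\qquad(0\le t\le T).
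\end{equation}
We write $r(U,T)$ for the least possible $r$.

An exact closure in the sense of Ref.~\cite{WLDW} consists of a smooth projection, a smooth autonomous equation for the projected state, and an output readout. By uniqueness for that equation, its projection is a predictive state. A lower bound on $r(U,T)$ therefore applies to every exact closure. It also applies to reduced models with memory or explicit time dependence, and to states designed for one particular target and width.

Let vector fields act on functions by differentiation. For analytic $h$ and an analytic field $X$, define the \emph{dynamical rank}
\begin{equation}
 R(X):=\max_{\thv\in\Theta}\ \dim\operatorname{span}_{j,\,k\ge0}\{\dd(X^kh_j)(\thv)\}.
 \label{eq:rank}
\end{equation}
This is the observability rank of Hermann and Krener~\cite{HK}, and a standard argument gives $r(U,T)\ge R(F)$ when $\Theta$ is connected (Lemma~\ref{lem:rank}). The bound of Ref.~\cite{WLDW} retains only $k=0$. The new work lies in evaluating $R(F)$, which requires derivatives of unbounded order as the width grows.

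\emph{Two-layer networks.---}
Absorb the bias into $\wv_i\in\RR^{d+1}$ and take
\begin{equation}
 f_{\thv}(\bm x)=\frac1m\sum_{i=1}^m a_i\,\sigma(\wv_i\cdot\xt),\qquad \mathbf M=m\mathbf I .
 \label{eq:two}
\end{equation}
The component of $\wv_i$ orthogonal to $S$ neither moves nor affects the outputs. Discarding it leaves $D:=\rho+1$ coordinates per neuron, so $r(U,T)\le mD$. When the $\xt_j$ span $\RR^{d+1}$, we have $mD=P$.

\begin{theorem}[Classification of exact closure]\label{thm:two}
Let $\sigma$ be real analytic on an open interval $I$, and let $\Theta$ be the set where all $\wv_i\cdot\xt_j$ lie in $I$. Fix any $N\ge1$ distinct inputs.

\emph{(a)} If $\sigma$ is affine on $I$, then $r(U,T)\le D(D+3)/2$ for all $m$, all $\yv$ and all admissible $(U,T)$.

\emph{(b)} If $\sigma$ is not affine on $I$, then for Lebesgue-almost every $\yv$,
\begin{equation}
 r(U,T)=mD
\end{equation}
for all $m$ and all admissible $(U,T)$. For each $m$, the exceptional targets lie in the zero set of a nonzero polynomial.

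\emph{(c)} If $I=\RR$ and $\sigma'$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$, then $r(U,T)\ge(m-1)D$ for every $\yv$, all $m$ and all admissible $(U,T)$.
\end{theorem}

All proofs are in the Appendix. Part (a) is the moment closure behind Ref.~\cite{WLDW} and is included to complete the dichotomy. Part (b) is its converse in the strongest form: once the activation is curved, not even one further coordinate can be removed. In particular, the neural tangent hierarchy does not close exactly at any order independent of the width. The theorem covers the curved pieces of ELU and of the squared ReLU. It also covers $\sigma(z)=z^2$, whose familiar matrix closure (see Ref.~\cite{Yang}) relies on untrained output weights.

As an example, take the task of Ref.~\cite{WLDW},
\begin{equation}
 \begin{gathered}
 (x_1,x_2,x_3)=(-1,0,1),\\
 \yv=(0.65,\,-0.35,\,0.55),
 \end{gathered}
 \label{eq:data}
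\end{equation}
with $m=240$ and $P=720$. Fifteen moments suffice there for ReLU with three fixed patterns. For GELU, SiLU or softplus, part (c) shows that at least $717$ variables are needed. By part (b), all $720$ are needed after almost any perturbation of the targets.

\emph{Deep networks.---}
Consider $L\ge1$ hidden layers of arbitrary widths $m_1,\dots,m_L$:
\begin{equation}
 \bm z^1=\mathbf W^1\xt,\qquad
 \bm z^{l+1}=\mathbf W^{l+1}\sigma(\bm z^l)+\bm b^{l+1},
 \label{eq:deep}
\end{equation}
for $1\le l\le L$, with scalar output $f_{\thv}=z^{L+1}$. All $P$ weights and biases are trained, and $\mathbf M$ assigns one positive learning rate to each layer.

\begin{theorem}[Incompressibility at every depth]\label{thm:deep}
Let $\sigma$ be real analytic on $\RR$, and suppose that $1,\sigma,\sigma'$ are linearly independent over the real polynomials. Fix the architecture and $N\ge2$. For all data $(\bm x_j,y_j)_{j\le N}$ outside a closed set of measure zero,
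\begin{equation}
 r(U,T)=P-m_1\max\{d+1-N,\,0\}
 \label{eq:deepdim}
\end{equation}
for all admissible $(U,T)$. In particular $r(U,T)=P$ when $N\ge d+1$.
\end{theorem}

The hypothesis holds for GELU, SiLU, softplus, tanh, erf and the logistic function. Each has distinct affine asymptotes $\lambda_\pm$ at $\pm\infty$, with remainders that decay, together with their first derivatives, faster than any power. A polynomial relation $A+B\sigma+C\sigma'=0$ then forces $A+B\lambda_\pm+C\lambda_\pm'=0$. If $(B,C)\ne0$, the Wronskian of $\sigma-\lambda_-$ and $\lambda_+-\lambda_-$ vanishes. This makes $\sigma$ affine, a contradiction.

The number of samples required does not depend on the depth or the widths. With scalar input, two output curves over an arbitrarily short time generically determine all parameters locally, although the static rank is at most two.

\emph{Gate crossings.---}
Return to Eq.~(\ref{eq:two}) with $\sigma(z)=\max\{z,0\}$, and identify $\wv_i$ with its projection on $S$. The pattern of neuron $i$ is the set $\alpha$ of samples with $z_{ij}:=\wv_i\cdot\xt_j>0$. While its pattern is fixed, the neuron obeys
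\begin{equation}
 \dot a=\wv\cdot\gv_\alpha,\quad \dot\wv=a\gv_\alpha,\quad
 \gv_\alpha:=-\sum_{j\in\alpha}e_j\xt_j .
 \label{eq:neuron}
\end{equation}
Let $\langle\cdot\rangle_\alpha$ be $1/m$ times the sum over the neurons with pattern $\alpha$. In vector form, the moments of Ref.~\cite{WLDW} are $\pv_\alpha=\langle a\wv\rangle_\alpha$ and $\Sigma_\alpha=\langle a^2\mathbf I+\wv\wv^{\mathsf T}\rangle_\alpha$. They have $\rho(\rho+3)/2$ components, and between gate changes
\begin{equation}
 \begin{gathered}
 u_j=\sum_{\alpha\ni j}\pv_\alpha\cdot\xt_j,\qquad \dot\pv_\alpha=\Sigma_\alpha\gv_\alpha,\\
 \dot\Sigma_\alpha=2(\pv_\alpha\cdot\gv_\alpha)\mathbf I
 +\pv_\alpha\gv_\alpha^{\mathsf T}+\gv_\alpha\pv_\alpha^{\mathsf T}.
 \end{gathered}
 \label{eq:moments}
\end{equation}

Call a trajectory \emph{regular} on $[0,T]$ if preactivations vanish at only finitely many times, all in $(0,T)$, and if at each of these times:
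(i) exactly one $z_{ij}$ vanishes;
(ii) its two one-sided derivatives are nonzero and have the same sign;
(iii) $e_j\ne0$;
(iv) $\xt_j$ and the inputs active for neuron $i$ span $S$.
For $d=1$, condition (iv) follows from (ii), because a neuron with no active input does not move.

\begin{theorem}[Cost of gate crossings]\label{thm:relu}
\emph{(a)} Suppose that the trajectory from $\thv_0$ is regular on $[0,T]$, that $q$ patterns are occupied initially, and that exactly $n$ neurons cross a gate. Then every sufficiently small neighborhood $U$ of $\thv_0$ satisfies
\begin{equation}
 |r(U,T)-nD|\le q\,\rho(\rho+3)/2 .
 \label{eq:gates}
\end{equation}

\emph{(b)} For the data (\ref{eq:data}) and every sufficiently small $T>0$, there is a nonempty open set $B\subset\RR^3$, contained in one pattern, such that $r(U,T)=3m$ for all $m$ and all nonempty open $U\subset B^m$.
\end{theorem}

Since $q\le2^N$, the correction in Eq.~(\ref{eq:gates}) is bounded independently of the width. For scalar inputs the estimate reads $|r-3n|\le5q$. Along regular trajectories, the relative dimension $r/P$ therefore tends to zero exactly when the fraction of crossing neurons does. In part (b), five moments describe the network until the first crossing, yet no compression at all is possible on $[0,T]$. This raises the bound $2m$ of Ref.~\cite{WLDW} to the optimal value $3m$, with three output curves observed in place of the whole function.

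\emph{Conclusions.---}
Among the networks considered here, and for generic data, exact coarse-graining is confined to affine activations and to ReLU dynamics in which few neurons change their gates. The lower bounds in Theorems~\ref{thm:two} and \ref{thm:deep} persist under a sufficiently small prediction error. For activations analytic on $\RR$, they also hold for gradient descent with any step size outside a discrete set (Lemma~\ref{lem:rank}). The error threshold depends on the width, so the results are consistent with approximate compression~\cite{Compression}. We have not determined whether the exceptional sets of data are empty, and Theorem~\ref{thm:relu} does not treat trajectories that slide along a gate.

\appendix
\section{Appendix: Proofs}

We use two classical facts. A nonzero analytic function on a connected open set has a zero set of measure zero. By the Borsuk--Ulam theorem, a continuous map from the boundary of an $n$-dimensional ball to $\RR^r$ with $r<n$ takes equal values at some antipodal pair.

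\subsection{The dynamical rank}

Part (a) below combines the rank condition of Ref.~\cite{HK} with the antipodal argument used for nonlinear widths~\cite{DHM}.

\begin{lemma}\label{lem:rank}
Let $\Theta$ be connected, $h$ analytic and $(U,T)$ admissible.

\emph{(a)} There is $\varepsilon>0$ such that every continuous $\Pi:U\to\RR^r$ with $r<R(F)$ identifies two states whose output curves differ by at least $\varepsilon$ in the supremum norm on $[0,T]$. Hence $r(U,T)\ge R(F)$.

\emph{(b)} $R(F)\ge R(X_1)$ for all $\yv$ outside the zero set of a nonzero polynomial.

\emph{(c)} If $\Theta=\RR^P$, then for all $\eta$ outside a discrete set, a continuous state on $U$ that determines the output sequence of $\thv\mapsto\thv+\eta F(\thv)$ has dimension at least $R(F)$.
\end{lemma}

\begin{proof}
(a) Put $R=R(F)$. Choose $R$ functions $F^kh_j$ with a nonzero $R\times R$ Jacobian minor. This minor is analytic, so it is nonzero somewhere in $U$. By the inverse function theorem, the chosen functions are jointly injective on a small closed $R$-dimensional ball in $U$. They are time derivatives of $\uv$ at $t=0$, so distinct points of the ball have distinct output curves. By compactness, antipodal boundary points have curves at distance at least some $\varepsilon>0$. Now apply the Borsuk--Ulam theorem.

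(b) Choose a point and a nonzero minor that realize $R(X_1)$. The corresponding minor for $F$ at that point is a polynomial in $\yv$. For $\yv=(\lambda,0,\dots,0)$, Eq.~(\ref{eq:flow}) gives $\lambda^{-k}\dd(F^kh_j)\to\dd(X_1^kh_j)$ as $\lambda\to\infty$. Thus the polynomial is nonzero.

(c) Set $\Delta_\eta g=[g(\thv+\eta F(\thv))-g(\thv)]/\eta$. The function $\Delta_\eta^kh_j$ is a linear combination of the outputs after $0,\dots,k$ steps. It is analytic in $(\thv,\eta)$ and equals $F^kh_j$ at $\eta=0$. The minor in (a) therefore stays nonzero for $\eta$ outside a discrete set, and the same argument applies.
\end{proof}

Trajectories of an analytic field $X$ are analytic in time. Hence a tangent vector is annihilated by all $\dd(X^kh_j)$ if and only if the solution of the linearized equation that starts from it has $\delta\uv(t)\equiv0$. We call such a vector \emph{invisible}.

\subsection{Proof of Theorem~\ref{thm:two}}

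For (a), the velocity of $(a_i,\wv_i)\in\RR\times S$ is an affine function of $(a_i,\wv_i)$ whose coefficients depend only on $\ev$. The outputs are linear in the empirical moments of degrees one and two. These $D(D+3)/2$ moments therefore satisfy a closed polynomial equation.

For (b), we first reduce all widths to a statement about one neuron. Observation of ensembles through aggregate outputs is studied in other settings in Refs.~\cite{Zeng,Chen}. The independence of tangent spaces sought below is the kind that appears in Terracini's lemma on secant varieties.

\begin{lemma}[From one unit to many]\label{lem:many}
Let $Y$ be an analytic vector field on a connected open set $\Omega\subset\RR^D$. Let $\mathcal V$ be a $Y$-invariant vector space of analytic functions on $\Omega$. Suppose that for every nonzero real polynomial $\chi$, the differentials of the functions in $\chi(Y)\mathcal V$ span $\RR^D$ at some point. Then for every $m$ there are $\vartheta_1,\dots,\vartheta_m\in\Omega$ such that
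$g\mapsto(\dd g(\vartheta_1),\dots,\dd g(\vartheta_m))$
maps $\mathcal V$ onto $\RR^{mD}$.
\end{lemma}

\begin{proof}
Let $\mathbb K$ be the fraction field of the analytic functions on $\Omega$. For a subspace $\mathcal W\subset\mathcal V$, let $\mathcal L(\mathcal W)\subset\mathbb K^D$ be the $\mathbb K$-span of $\{\dd g:g\in\mathcal W\}$. It equals $\mathbb K^D$ exactly when these differentials span $\RR^D$ at some point.

Among the subspaces of finite codimension, choose $\mathcal W$ with $\mathcal L:=\mathcal L(\mathcal W)$ of least dimension. The subspace $\mathcal W_1=\{g\in\mathcal W:Yg\in\mathcal W\}$ also has finite codimension, so $\mathcal L(\mathcal W_1)=\mathcal L$. Put $\overline{\mathcal W}=\{g\in\mathcal V:\dd g\in\mathcal L\}$. For $g\in\overline{\mathcal W}$, write $\dd g=\sum_l c_l\,\dd g_l$ with $c_l\in\mathbb K$ and $g_l\in\mathcal W_1$. Taking the Lie derivative gives
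\[
 \dd(Yg)=\sum_l\big[(Yc_l)\,\dd g_l+c_l\,\dd(Yg_l)\big]\in\mathcal L .
\]
Thus $\overline{\mathcal W}$ is $Y$-invariant. It contains $\mathcal W$, so $\mathcal V/\overline{\mathcal W}$ is finite dimensional. The characteristic polynomial $\chi$ of $Y$ on this quotient satisfies $\chi(Y)\mathcal V\subset\overline{\mathcal W}$, and the hypothesis gives $\mathcal L=\mathbb K^D$.

By minimality, every subspace of finite codimension has differentials that span $\RR^D$ at some point. Choose $\vartheta_i$ successively as such a point for the subspace $\{g:\dd g(\vartheta_l)=0\text{ for all }l<i\}$. Surjectivity follows from the triangular structure.
\end{proof}

We apply this on the nonempty convex set
$\Omega=\{(a,\wv)\in\RR\times S:\wv\cdot\xt_j\in I\text{ for all }j\}$, with
\[
 \phi_j=a\sigma(\wv\cdot\xt_j),\quad Y=\nabla\phi_1,\quad
 \mathcal V=\operatorname{span}\{Y^k\phi_j\}.
\]
Label the inputs so that $\gamma:=\|\xt_1\|^2$ is maximal, and put
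\[
 z=\wv\cdot\xt_1,\quad c_j=\xt_j\cdot\xt_1/\gamma,\quad
 \zeta_j=\wv\cdot(\xt_j-c_j\xt_1).
\]
The vectors $\xt_j$ are pairwise nonparallel. Hence, for $j\ne1$, we have $|c_j|<1$ and the linear functions $a,z,\zeta_j$ are independent. The forms $\dd a$, $\dd z$ and all $\dd\zeta_j$ together span $\RR^D$. Moreover $Y\zeta_j=0$ and $\phi_j=a\sigma(c_jz+\zeta_j)$.

Work on a small open set where $\sigma'(z)\ne0$. Define a coordinate $\tau$ by $\dd z/\dd\tau=\gamma\sigma'(z)$, and set $H(\tau)=\sigma(z(\tau))$. Then
\begin{equation}
 Y=a\,\partial_\tau+H(\tau)\,\partial_a,\qquad \phi_1=aH(\tau).
 \label{eq:newton}
\end{equation}
The function $H$ is not affine, because $H'=\gamma\sigma'(z)^2$ is not constant. Fix a monic polynomial $\chi$ of degree $k$.

\emph{Step 1. For $f=\chi(Y)\phi_1$, the Jacobian $J=f_a(Yf)_\tau-f_\tau(Yf)_a$ is not identically zero.}

Suppose that $J\equiv0$, and put $G=H^{(k)}$. Up to lower powers of $a$, we have $f=a^{k+1}G$ and $Yf=a^{k+2}G'$. The coefficient of $a^{2k+2}$ in $J$ gives
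\[
 (k+1)GG''=(k+2)G'^2 .
\]
So either $G\equiv0$, or $|G|^{-1/(k+1)}$ is affine on a subinterval. After a translation of $\tau$, it follows that $H$ is there a polynomial plus $\kappa/\tau$. Then $J=0$ is an identity of Laurent polynomials. We exclude the two cases $\kappa\neq0$ and $\kappa=0$.

If $\kappa\ne0$, the term of $Y^i\phi_1$ of lowest order in $\tau$ is $A_i(a)\tau^{-i-1}$, where
\[
 A_0=\kappa a,\qquad A_{i+1}=-(i+1)aA_i+\kappa A_i' .
\]
The polynomial $A_i$ has degree $i+1$ and is even or odd. The coefficient of $\tau^{-2k-4}$ in $J$ gives $(k+1)A_kA_{k+1}'=(k+2)A_k'A_{k+1}$. Hence $A_{k+1}^{k+1}$ is a nonzero constant times $A_k^{k+2}$. The two polynomials thus have the same complex roots, and each root of $A_k$ has multiplicity divisible by $k+1$. So $A_k$ has a single root, which is $0$ by parity. But $A_k=Ca^{k+1}$ gives $A_{k+1}=C(k+1)a^k(\kappa-a^2)$, which has nonzero roots. This is a contradiction.

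If $\kappa=0$, then $H$ is a polynomial of degree $n\ge2$. After rescaling $a$ and $Y$ by a complex constant, we may take $H$ monic. Give $\tau$ weight $2$ and $a$ weight $n+1$. The field $Y_0=a\partial_\tau+\tau^n\partial_a$ raises weights by $n-1>0$, and the other terms of $Y$ raise them by less. The polynomials $f_i=Y_0^i(a\tau^n)$ are homogeneous of positive weights $\mu_i$ and have nonnegative coefficients.

For even $i$, the polynomial $f_i$ is odd in $a$ and hence divisible by $a$. For odd $i$, it contains a pure positive power of $\tau$: indeed $f_1$ contains $\tau^{2n}$, and $Y_0^2\tau^l$ contains $l\tau^{l+n-1}$. In particular no $f_i$ vanishes. The part of $J$ of top weight gives $\dd f_k\wedge\dd f_{k+1}=0$. Contracting with the weighted Euler field yields
$\mu_kf_k\,\dd f_{k+1}=\mu_{k+1}f_{k+1}\,\dd f_k$.
So $f_{k+1}^{\mu_k}$ is a nonzero constant times $f_k^{\mu_{k+1}}$. Exactly one of $f_k,f_{k+1}$ is divisible by $a$, which is again a contradiction.

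\emph{Step 2. For $j\ne1$, $\partial_{\zeta_j}\chi(Y)\phi_j$ is not identically zero.}

Drop the index $j$ and suppose that $\chi(Y)[a\sigma'(cz+\zeta)]\equiv0$.

If $c=0$, then $\chi(Y)a=0$, so the functions $Y^ia$ span a finite-dimensional space. Their pairwise products span a finite-dimensional $Y$-invariant space containing $aYa=\phi_1$. Some nonzero polynomial in $Y$ then annihilates $\phi_1$, contrary to Step~1.

Let $0<|c|<1$. The coefficient of $a^{k+1}$ shows that $\sigma'(cz(\tau)+\zeta)$ is a polynomial in $\tau$ of degree less than $k$, for all $\zeta$ in an interval. The complex span $\mathcal S$ of these functions is finite dimensional. It therefore contains their $\zeta$-derivatives, and so it is invariant under $\partial_z$. Hence $\sigma'$ satisfies a linear equation with constant coefficients:
\[
 \sigma'(z)=\sum_l B_l(z)e^{\lambda_lz}\quad\text{on }I,
\]
with distinct $\lambda_l\in\mathbb C$ and nonzero polynomials $B_l$. By invariance, $\mathcal S$ contains $z^ie^{c\lambda_lz}$ for $0\le i\le\deg B_l$. All of these are thus polynomials in $\tau$.

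Suppose that some $B_l$ is nonconstant. Then $z(\tau)$ is a nonconstant rational function. The exponential of such a function is never a polynomial, so $0$ is the only exponent. Thus $\sigma'$ and $z(\tau)$ are both nonconstant polynomials. The two sides of $z'=\gamma\sigma'(z)$ then have different degrees, which is impossible.

So all $B_l$ are constants, and some $\lambda_l\ne0$. The polynomials $Q_l(\tau)=e^{c\lambda_lz(\tau)}$ satisfy $Q_l'/Q_l=c\lambda_lz'$. It follows that $z'$ is rational, that $z'=\beta/\tau+O(\tau^{-2})$ at infinity with $\beta\ne0$, and that the degrees $n_l=\deg Q_l=c\lambda_l\beta$ are distinct. Continue $z$ analytically to large positive $\tau$. There $e^{\lambda_lz}\sim C_l\tau^{n_l/c}$ with $C_l\ne0$. Comparing leading terms in $z'=\gamma\sum_lB_le^{\lambda_lz}$ gives $n_l/c=-1$ for some $l$. Then $c$ is an integer, contrary to $0<|c|<1$.

\emph{Completion of (b).}
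Take a point where the functions in Steps 1 and 2 are all nonzero. There $\dd f$ and $\dd(Yf)$ span the same plane as $\dd a$ and $\dd z$. Modulo this plane, $\dd(\chi(Y)\phi_j)$ is a nonzero multiple of $\dd\zeta_j$. So Lemma~\ref{lem:many} applies. The field $X_1$ acts as $Y$ on each neuron $\vartheta_i=(a_i,\wv_i)$, and therefore
\[
 X_1^kh_j=\frac1m\sum_{i=1}^m(Y^k\phi_j)(\vartheta_i).
\]
Hence $R(X_1)=mD$. The set $\Theta$ is convex, so Lemma~\ref{lem:rank} gives $r(U,T)\ge mD$ outside the zero set of a nonzero polynomial in $\yv$. The union of these sets over $m$ has measure zero.

\emph{Proof of (c).}
We use one large neuron in place of a large target. Take $\vartheta_1,\dots,\vartheta_{m-1}$ from Lemma~\ref{lem:many}. The affine function $\bm x\mapsto\xt\cdot\xt_1$ has a strict maximum over the inputs at $\bm x_1$. Shifting and scaling it, we obtain $\bm\nu_0\in S$ with $\bm\nu_0\cdot\xt_1=1$ and $\bm\nu_0\cdot\xt_j<0$ for $j\ne1$.

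Write $\vartheta_m=\lambda(\hat a,\bm\nu)$, and start from $(\hat a,\bm\nu)=(1,\bm\nu_0)$. With the time $s=\lambda^2t$ and $\hat\ev=\ev/\lambda^2$, the flow becomes
\begin{align*}
 \partial_s\vartheta_i&=-\textstyle\sum_j\hat e_j\nabla\phi_j(\vartheta_i)\qquad(i<m),\\
 \partial_s\hat a&=-\textstyle\sum_j\hat e_j\,\sigma(\lambda\bm\nu\cdot\xt_j)/\lambda,\\
 \partial_s\bm\nu&=-\hat a\textstyle\sum_j\hat e_j\,\sigma'(\lambda\bm\nu\cdot\xt_j)\,\xt_j,
\end{align*}
where $\hat e_j=\hat a\,\sigma(\lambda\bm\nu\cdot\xt_j)/(m\lambda)+O(\lambda^{-2})$.

As $\lambda\to\infty$, we have $\sigma(\lambda z)/\lambda\to\max\{z,0\}$ and $\sigma'(\lambda z)\to\mathbf 1_{z>0}$, locally uniformly for $z\ne0$. Near the initial point, the vector field thus converges uniformly to a smooth one. By Gr\"onwall's inequality, the solutions converge uniformly on some interval $[0,s_0]$. On it, $\hat\ev\to(\psi(s),0,\dots,0)$ with $\psi(0)=1/m$.

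Suppose that $R(F)<(m-1)D$. For each $\lambda$ there is then an invisible unit vector in $(\RR\times S)^m$ whose last neuron component is zero. Along its linearized solution $\delta\ev\equiv0$, so the linearized equations decouple:
\[
 \partial_s\delta\vartheta_i=-\textstyle\sum_j\hat e_j\nabla^2\phi_j(\vartheta_i)\,\delta\vartheta_i .
\]
Thus $\delta\vartheta_m\equiv0$, and $\sum_{i<m}\dd\phi_j(\vartheta_i)\,\delta\vartheta_i\equiv0$ for every $j$. Pass to a subsequence along which the unit vectors converge to $(\vv_1,\dots,\vv_{m-1},0)$. Writing $\Phi_\varsigma$ for the flow of $Y$, we obtain
\[
 \sum_{i<m}\dd(\phi_j\circ\Phi_\varsigma)(\vartheta_i(0))\,\vv_i=0,\qquad
 \varsigma=-\int_0^s\psi .
\]
The values of $\varsigma$ fill a nontrivial interval containing $0$. Differentiating at $0$ gives $\sum_{i<m}\dd g(\vartheta_i(0))\vv_i=0$ for all $g\in\mathcal V$. By the choice of the $\vartheta_i$, all $\vv_i$ vanish, a contradiction. Lemma~\ref{lem:rank}(a) completes the proof.\hfill$\square$

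\subsection{Proof of Theorem~\ref{thm:deep}}

Write $f_{\thv}(\bm x)=\Psi(\mathbf W^1\xt,\omega)$, where $\omega$ collects the parameters above the first layer. The idea is that training on one input moves the first-layer preactivations of a distant input rapidly along a line. The second output then scans $\Psi$ while the other parameters barely change. The next lemma controls this limit.

\begin{lemma}[Magnification]\label{lem:zoom}
Let $E$ be a finite-dimensional space of $\RR^n$-valued analytic germs at $0$. Let $\gv_c:[-1,1]\to\RR^n$ be continuous and converge uniformly to $\gv$ as $c\to\infty$. Suppose that the components of $\gv$ are linearly independent over the polynomials. Then for all large $c$, the only $\bm q\in E$ with $\bm q(s/c)\cdot\gv_c(s)\equiv0$ is $\bm q=0$.
\end{lemma}

\begin{proof}
Gaussian elimination on Taylor coefficients gives a basis $\bm q_l(t)=\bm a_lt^{k_l}+O(t^{k_l+1})$ of $E$ whose leading terms $\bm a_lt^{k_l}$ are linearly independent. The functions $c^{k_l}\bm q_l(s/c)\cdot\gv_c(s)$ converge uniformly to $s^{k_l}\bm a_l\cdot\gv(s)$. These limits are linearly independent, and linear independence is an open condition.
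\end{proof}

\begin{lemma}[Independence along a line]\label{lem:line}
For almost every $(\bm\xi,\bm\zeta,\omega)$, the components of
$s\mapsto(\nabla\Psi)(\bm\zeta+s\bm\xi,\omega)$
are linearly independent over the polynomials in $s$. Here $\nabla$ is the gradient in both arguments of $\Psi$.
\end{lemma}

\begin{proof}
A relation with coefficients of degree at most $K$ exists exactly when a certain Gram determinant on $[-1,1]$ vanishes. That determinant is analytic in $(\bm\xi,\bm\zeta,\omega)$. It therefore suffices to find, for each $K$, one parameter value with no such relation.

Let $E$ be a finite-dimensional space of analytic functions on $\RR$. Call functions $z_1,\dots,z_n$ \emph{free over $E$} if
\[
 A+\sum_i\big[B_i\,\sigma(z_i)+C_i\,\sigma'(z_i)\big]\equiv0
\]
with $A,B_i,C_i\in E$ forces all coefficients to vanish. We claim that for every nonconstant analytic $\varphi$ and every $n$, there are free functions of the form $z_i=w_i\varphi+b_i$.

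For $n=1$, use $t=\varphi-\varphi(s_0)$ as a coordinate near a point with $\varphi'(s_0)\ne0$. Lemma~\ref{lem:zoom}, applied to $E^3$ and $\gv_c=(1,\sigma,\sigma')$, shows that $z_1=ct$ is free for large $c$. For larger $n$, replace $E$ by $E+E\sigma(z_1)+E\sigma'(z_1)$ and repeat. This proves the claim.

We now build the network layer by layer. Let $E_1$ be the polynomials of degree at most $K$, and choose $\bm z^1=\bm\zeta+s\bm\xi$ with components free over $E_1$. Given $\bm z^l$ free over $E_l$, put
\[
 E_{l+1}=E_l+\sum_i\big[E_l\,\sigma(z^l_i)+E_l\,\sigma'(z^l_i)\big].
\]
Freeness implies that $\varphi=\sigma(z_1^l)$ is nonconstant. The claim gives $\mathbf W^{l+1}$ and $\bm b^{l+1}$ for which $\bm z^{l+1}$ is free over $E_{l+1}$. This is an open condition, and $E_{l+1}$ does not depend on $\mathbf W^{l+1}$. So we may perturb $\mathbf W^{l+1}$ to make all of its entries nonzero.

A relation of degree at most $K$ is a choice of variations $\delta\bm z^1,\delta\mathbf W^{l+1},\delta\bm b^{l+1}$ with entries in $E_1$ for which the chain rule
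\begin{align*}
 \delta z_k^{l+1}={}&\delta b_k^{l+1}+\sum_i\delta W_{ki}^{l+1}\sigma(z_i^l)\\
 &+\sum_iW_{ki}^{l+1}\,\delta z_i^l\,\sigma'(z_i^l)
\end{align*}
gives $\delta z^{L+1}\equiv0$. By induction, $\delta z_i^l\in E_l$. If $\delta\bm z^{l+1}\equiv0$, freeness over $E_l$ and the nonzero weights give $\delta\bm b^{l+1}=0$, $\delta\mathbf W^{l+1}=0$ and $\delta\bm z^l=0$. Descending from $l=L$ shows that the relation is trivial.
\end{proof}

\emph{Choice of a base point.}
The Hessian $\nabla_{\vv}^2\Psi(\vv,\omega)$ is invertible somewhere. To see this, write $\Psi=\Lambda(\mathbf W^2\sigma(\vv)+\bm b^2)$, where $\Lambda$ is the identity if $L=1$. Since $\sigma$ is nonconstant, we can fix the higher parameters and $\bm b^2$ with $\nabla\Lambda(\bm b^2)\ne0$. Take $\mathbf W^2=\epsilon\mathbf A$, with all components $\beta_i$ of $\mathbf A^{\mathsf T}\nabla\Lambda(\bm b^2)$ nonzero. Take $\vv$ with all $\sigma''(v_i)\ne0$. The Hessian is then $\epsilon\operatorname{diag}(\beta_i\sigma''(v_i))+O(\epsilon^2)$, which is invertible for small $\epsilon\ne0$.

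Let $\mu$ be the first-layer learning rate, and put $\bm\xi=2\mu\nabla_{\vv}\Psi(\vv,\omega)$. Where the Hessian is invertible, $(\vv,\omega)\mapsto(\bm\xi,\omega)$ is a local diffeomorphism. We can therefore fix $(\vv_0,\omega_0)$ with invertible Hessian, and a vector $\bm\zeta$, such that $(\bm\xi,\bm\zeta,\omega_0)$ satisfies the conclusion of Lemma~\ref{lem:line}.

\emph{Choice of the inputs.}
Put $n=\min\{N,d+1\}\ge2$, and let $\mathbf n_1,\dots,\mathbf n_d$ be the standard basis of $\RR^d$. For $c>1$ take
\[
 \bm x_1=\mathbf n_1,\quad \bm x_2=(2c-1)\mathbf n_1,\quad
 \bm x_j=\bm x_2+\mathbf n_{j-1}
\]
for $3\le j\le n$. Any remaining inputs are arbitrary. The vectors $\xt_1,\dots,\xt_n$ are independent, so $\vv_j=\mathbf W^1\xt_j$ ($j\le n$) and $\omega$ are independent coordinates. Their number $P_*$ is the right side of Eq.~(\ref{eq:deepdim}). The flow of $X_1$ satisfies
\begin{gather*}
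 \dot\vv_1=2\mu\nabla_{\vv}\Psi(\vv_1,\omega),\qquad
 \dot\omega=\mathbf M'\nabla_\omega\Psi(\vv_1,\omega),\\
 \dot\vv_j=c\,\dot\vv_1\qquad(2\le j\le n),
\end{gather*}
where $\mathbf M'$ is the mobility of $\omega$. The first two equations do not involve $c$. Start from $\vv_1=\vv_0$, $\omega=\omega_0$, and $\vv_j=\bm\zeta$ for $2\le j\le n$.

Consider a vector at this point that is invisible for $X_1$. For $2\le j\le n$,
\[
 \bm q_j(t)\cdot\nabla\Psi(\vv_j(t),\omega(t))\equiv0,
\]
where
\[
 \bm q_j(t)=\big(\delta\vv_j(0)+c[\delta\vv_1(t)-\delta\vv_1(0)],\ \delta\omega(t)\big).
\]
Let $E$ be spanned by the constant curves and by the curves $(\delta\vv_1(t),0)$ and $(0,\delta\omega(t))$, taken over all solutions of the linearized $(\vv_1,\omega)$ system. This space is finite dimensional, is independent of $c$, and contains $\bm q_j$. Moreover, as $c\to\infty$,
\[
 \nabla\Psi\big(\vv_j(s/c),\omega(s/c)\big)\to\nabla\Psi(\bm\zeta+s\bm\xi,\omega_0)
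\]
uniformly on $[-1,1]$.

For large $c$, Lemma~\ref{lem:zoom} gives $\bm q_j=0$. Hence $\delta\omega\equiv0$, $\delta\vv_j(0)=0$ for $2\le j\le n$, and $\delta\vv_1$ is constant. The linearized equation at $t=0$ now reads $\nabla_{\vv}^2\Psi(\vv_0,\omega_0)\,\delta\vv_1=0$, so $\delta\vv_1=0$. Thus $R(X_1)\ge P_*$ for these inputs.

By Lemma~\ref{lem:rank}(b), some $P_*\times P_*$ minor of the differentials $\dd(F^kh_j)$ is nonzero at some $\thv$ and some data set. With $\thv$ fixed, this minor is an analytic function of the data. Its zero set is closed and has measure zero. Outside that set, Lemma~\ref{lem:rank}(a) gives $r(U,T)\ge P_*$. Conversely, $\omega$ and the restriction of $\mathbf W^1$ to $S$ form an exact closure of dimension at most $P_*$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:relu}}

\emph{Proof of (a).}
The crossings are transversal and occur one at a time. By the implicit function theorem, all trajectories from a small neighborhood $U$ of $\thv_0$ are regular and have the same ordered list of crossings. The output weight of the crossing neuron is nonzero by (ii), and its sign at each crossing is constant on $U$.

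For the upper bound, retain the $D$ coordinates of each crossing neuron, and the moments of the other neurons in each of at most $q$ patterns. Equations~(\ref{eq:neuron}) and (\ref{eq:moments}) form a closed system for these variables, and the retained neurons determine its switching times. This is a predictive state of dimension at most $nD+q\rho(\rho+3)/2$.

For the lower bound we prove the following claim: \emph{if two states in $U$ have the same output curve and the same initial pattern moments of all neurons, then their crossing neurons have the same initial coordinates.}

Consider a crossing of a neuron $(a,\wv)$ at sample $j$ and time $t_*$. Let $\alpha$ be the set of its other active samples, and put
\[
 \gv^-=\gv_\alpha,\quad \gv^+=\gv_\alpha-e_j\xt_j,\quad \beta^\pm=\gv^\pm(t_*)\cdot\xt_j .
\]
The one-sided derivatives of the preactivation are $a\beta^\pm$. By (ii), the numbers $a$, $\beta^+$ and $\beta^++\beta^-$ are nonzero. At $t_*$, the derivative $\dot u_j$ jumps by $\pm a^2\beta^+/m\ne0$, whereas $\uv$ is smooth between crossings. The two trajectories therefore have the same crossing times.

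Suppose that their moments agree just before $t_*$. Continue every neuron beyond $t_*$ by Eq.~(\ref{eq:neuron}) with its old pattern and the actual residual $\ev(t)$. By Eq.~(\ref{eq:moments}), the outputs formed with the old patterns are the same for both trajectories. The actual outputs differ from these by $\pm\bm\Delta/m$, with a common sign, where
\[
 \Delta_j=\pv^+\cdot\xt_j,\qquad
 \Delta_k=(\pv^+-\pv^-)\cdot\xt_k\quad(k\in\alpha).
\]
Here $\pv^\pm$ is the product $a\wv$ of the crossing neuron, evolved from $t_*$ with the force $\gv^\pm$. Thus $\bm\Delta$ is also the same for both trajectories just after $t_*$.

For $\pv=a\wv$, Eq.~(\ref{eq:neuron}) gives
\begin{align*}
 \dot\pv&=(\wv\cdot\gv)\wv+a^2\gv,\\
 \ddot\pv&=(a\|\gv\|^2+\wv\cdot\dot\gv)\wv+3a(\wv\cdot\gv)\gv+a^2\dot\gv .
\end{align*}
At $t_*$ we have $\wv\cdot\xt_j=0$. Hence $\wv\cdot\gv^+=\wv\cdot\gv^-=:\kappa$ and $\wv\cdot\dot\gv^+=\wv\cdot\dot\gv^-$. Also $\|\gv^+\|^2-\|\gv^-\|^2=-e_j(\beta^++\beta^-)$. The right derivatives at $t_*$ are therefore
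\begin{align*}
 \dot\Delta_j&=a^2\beta^+,\\
 \ddot\Delta_j&=3a\kappa\beta^++a^2\,\dot\gv^+\cdot\xt_j,\\
 \ddot\Delta_k&=-ae_j(\beta^++\beta^-)\,\wv\cdot\xt_k\\
 &\quad-(3a\kappa e_j+a^2\dot e_j)\,\xt_j\cdot\xt_k .
\end{align*}
The forces $\gv^\pm$ are known from the output curve. The first equation determines $a$, since its sign is fixed. The second then determines $\kappa$. By (iii), the third determines $\wv\cdot\xt_k$ for all $k\in\alpha$. Together with $\wv\cdot\xt_j=0$, this determines $\wv$ by (iv).

So the crossing neuron has the same state on both trajectories at $t_*$. Their moments then agree after $t_*$, and by Eq.~(\ref{eq:moments}) until the next crossing. By induction this holds at every crossing. Solving the linear equation~(\ref{eq:neuron}) backward from the first crossing of each neuron proves the claim.

Now let $\Pi:U\to\RR^r$ be predictive. By the claim, $\Pi$ and the initial moments together form a continuous injective map on a small $nD$-dimensional ball in which only the crossing neurons vary. The Borsuk--Ulam theorem gives $r+q\rho(\rho+3)/2\ge nD$.

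\emph{Proof of (b).}
First place every neuron at $a=2$, $\wv=(1,1)$, which lies on the gate of $x_1=-1$. Then $\ev=(-0.65,\,2.35,\,3.45)$. With $j=1$ and $\alpha=\{2,3\}$,
\begin{gather*}
 \gv^-=(-3.45,\,-5.8),\qquad \gv^+=(-4.1,\,-5.15),\\
 a\beta^-=-4.7,\qquad a\beta^+=-2.1 .
\end{gather*}
With all three samples active, Eq.~(\ref{eq:moments}) gives $\dot\pv=(-25.65,\,-29.85)$. Since $\sum_j\xt_j\xt_j^{\mathsf T}=\operatorname{diag}(2,3)$, we get $\dot\gv^+=(51.3,\,89.55)$ and $\det(\gv^+,\dot\gv^+)=-102.96$.

Outputs and moments are averages over neurons. So there is a ball $B_0\subset\RR^3$ about $(2,1,1)$, independent of $m$, with the following property. Whenever all neurons lie in $B_0$, samples $2$ and $3$ are active, $e_1\ne0$, and $a_i\beta^\pm<-1$. If sample $1$ is also active for all neurons, then $\det(\gv^+,\dot\gv^+)\ne0$.

The speed of a neuron in $B_0$ is bounded independently of $m$. Let $T$ be so small that neurons starting in the concentric open ball of half the radius stay in $B_0$ up to time $T$. Let $B$ be the part of that smaller ball where $0<\wv\cdot\xt_1<T$. For an initial state in $B^m$, every neuron crosses the gate of $x_1$ exactly once in $(0,T)$.

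Such a trajectory is regular unless two neurons cross simultaneously. At the first simultaneous crossing, the state lies on a plane of codimension two. All earlier crossings are simple and transversal, so the initial state is locally a smooth function of the point on this plane and the elapsed time. These initial states thus lie in countably many smooth images of $(3m-1)$-dimensional manifolds, a set of measure zero. Every nonempty open $U\subset B^m$ therefore contains a neighborhood $U'$ to which the claim in (a) applies with $n=m$.

It remains to show that the outputs determine the initial moments. Before the first crossing there is a single pattern, and the outputs determine $\pv(t)$ and $\gv^+(t)$. By Eq.~(\ref{eq:moments}), they determine $\Sigma(t)-\Sigma(0)$ and $\Sigma(t)\gv^+(t)$, and hence $\Sigma(0)\gv^+(t)$. Since $\gv^+(0)$ and $\dot\gv^+(0)$ are independent, they determine $\Sigma(0)$. By the claim, every predictive state is injective on $U'$. Thus $r(U,T)\ge3m$, and the identity map attains this value.\hfill$\square$

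\end{document}
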